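# A short proof of the stability bound for noisy gradient dynamics with dataset-dependent diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Morlando's bound on the expected distance between two solutions of $dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt\eta\,\Sigma_S(w_t)\,dB_t$ that use different datasets and a common Brownian motion. After an exponential rescaling, we divide the squared distance by the bound to be proved. The drift of this quotient is bounded by an explicit function of time, so one integration finishes the argument. No smoothed norm, moment estimate or Gronwall-type lemma is needed. The theorem is obtained in full, for either sign of the contraction rate. Its square-root term improves by a factor of at least $\sqrt2$, and the new constant is optimal among dimension-free ones.

*Keywords:* Algorithmic stability; stochastic differential equations; synchronous coupling.
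*AMS Subject Classification 2010:* 60H10, 90C31.

## 1 Introduction

A learning algorithm generalizes when changing one training example has little effect on its output [2]. Hardt, Recht and Singer [4] established this kind of stability for stochastic gradient descent (SGD). Morlando [10] recently established it for the diffusion model of SGD of Li, Tai and E [8], where the data affect the noise as well as the drift. The main result there, [10, Theorem 1], bounds $\mathbb E\|w_t-w_t'\|$ in terms of the initial distance and the differences between the coefficients. Its proof, the only one we know in the literature, applies Itô's formula to $\sqrt{\|x\|^2+\varepsilon^2}$. This involves a Hessian estimate, a smoothing error whose treatment depends on the sign of the monotonicity constant, and a moment bound for the martingale term.

The squared norm is easier to differentiate, and a large literature uses it. Pham, Tabareau and Slotine [12] obtain mean-square bounds for contracting systems, and Morange [9] obtains Wasserstein bounds of order $p\ge2$ for perturbed coefficients. Closest to our method is the work of Hutzenthaler and Jentzen [6], who divide powers of the distance by random integrating factors and then use Young's inequality. Hudde, Hutzenthaler and Mazzonetto [5] avoid the loss in Young's inequality by means of a nonlinear Gronwall lemma, whose quadratic case is Ou-Iang's inequality [11]. The perturbation bounds [6, Theorem 1.2] and [9, Theorem 1.1] involve a moment of order at least two of the initial distance, whereas [10] involves only its mean.

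Our proof uses an integrating factor as in [6], together with the inequality $2x\le r+x^2/r$, familiar from reweighted least squares [1]. The contribution is the choice of $r$: we take the desired bound itself, computed from the random initial distance. This choice has three effects:

1. Itô's formula is needed only for the squared norm, and no sign cases arise.
2. A completed square removes the unknown process from the drift estimate, so there is no integral inequality to solve and no moment to bound beforehand.
3. The resulting estimate is stronger than that of [10] and needs only an integrable initial distance.

Section 2 contains the complete proof. Section 3 records the improved stability bounds, and Section 4 compares the arguments.

## 2 Setting and assumptions

We keep the notation of [10]. A dataset $S=(z_1,\dots,z_n)\in\mathscr Z^n$ determines a diffusion matrix $\Sigma_S:\mathbb R^d\to\mathbb R^{d\times m}$ and an empirical risk
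$$\hat R_S(w)=\frac1n\sum_{j=1}^n l_0(w,z_j)+\frac{\mu_0}2\|w\|^2,\qquad \mu_0\ge0.$$
Given $\eta>0$ and an $m$-dimensional $(\mathscr F_t)$-Brownian motion $B$, the dynamics is
$$dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt\eta\,\Sigma_S(w_t)\,dB_t.\tag{1}$$
Solutions are understood to be continuous and adapted.

### 2.1 Assumptions

**Assumption 1.** *The following hold for all $w,w',z$, with constants independent of the dataset.*

- **(A1)** *$\hat R_S$ is $C^1$, its gradient is Lipschitz, and $\langle w-w',\nabla\hat R_S(w)-\nabla\hat R_S(w')\rangle\ge\mu\|w-w'\|^2$, where $\mu\in\mathbb R$.*
- **(A2)** *$l_0(\cdot,z)$ is $C^1$ and $\|\nabla_wl_0(w,z)\|\le\rho$.*
- **(A3)** *$\|\Sigma_S(w)-\Sigma_S(w')\|_F\le L_\Sigma\|w-w'\|$.*
- **(A4)** *$\|\Sigma_S(w)-\Sigma_{S'}(w)\|_F\le\varsigma_n$ whenever $S$ and $S'$ differ in one sample.*

The theorem uses only (A1) and (A3). Under these conditions the coefficients of (1) are globally Lipschitz, so each square-integrable initial value gives a unique strong solution [7, Section 5.2]. Write
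$$\kappa=\mu-\tfrac12\eta L_\Sigma^2,\qquad \mu_+=\max(\mu,0),\qquad \varphi_a(t)=\int_0^te^{-au}\,du\quad(a\in\mathbb R).$$

In the statement below, (3) and (4) are the conclusions of [10, Theorem 1], where $w_0,w_0'\in L^2$ is assumed.

**Theorem 1** (Distance between coupled solutions)**.** *Suppose that $S$ and $S'$ satisfy (A1) and (A3), and that*
$$\delta=\sup_w\|\nabla\hat R_S(w)-\nabla\hat R_{S'}(w)\|,\qquad \varsigma=\sup_w\|\Sigma_S(w)-\Sigma_{S'}(w)\|_F$$
*are finite. Put $c=\delta+\eta L_\Sigma\varsigma$. Let $\Delta_t=w_t-w_t'$ be the difference of solutions of (1) for $S$ and $S'$ with the same $B$, and suppose that $\mathbb E\|\Delta_0\|<\infty$. Then, for all $t\ge0$,*
$$\mathbb E\|\Delta_t\|\le e^{-\kappa t}\,\mathbb E\|\Delta_0\|+c\,\varphi_\kappa(t)+\varsigma\sqrt{\eta\,\varphi_{2\kappa}(t)}.\tag{2}$$
*In particular, for every $\varepsilon>0$,*
$$\mathbb E\|\Delta_t\|\le e^{-\kappa t}\,\mathbb E\|\Delta_0\|+c\,\varphi_\kappa(t)+\varsigma\sqrt{2\eta\,\varphi_\kappa(t)\big(e^{-\kappa t}+\mu_+\varphi_\kappa(t)\big)},\tag{3}$$
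$$\mathbb E\|\Delta_t\|\le e^{-\kappa t}\big(\mathbb E\|\Delta_0\|+\varepsilon\big)+\varphi_\kappa(t)\Big(c+\mu_+\varepsilon+\frac{\eta\varsigma^2}{2\varepsilon}\Big),\tag{4}$$
*and the bound (3) is the infimum over $\varepsilon$ of the bounds (4).*

*Proof.* *Step 1: the square.* Adding and subtracting $\nabla\hat R_S(w_t')$ and $\Sigma_S(w_t')$, we get from (A1) and (A3)
$$\langle\Delta_t,\nabla\hat R_S(w_t)-\nabla\hat R_{S'}(w_t')\rangle\ge\mu\|\Delta_t\|^2-\delta\|\Delta_t\|,\qquad \|\Sigma_S(w_t)-\Sigma_{S'}(w_t')\|_F\le L_\Sigma\|\Delta_t\|+\varsigma.$$
By Itô's formula, the drift (the coefficient of $dt$) of $\|\Delta_t\|^2$ is therefore at most
$$-2\mu\|\Delta_t\|^2+2\delta\|\Delta_t\|+\eta\big(L_\Sigma\|\Delta_t\|+\varsigma\big)^2=-2\kappa\|\Delta_t\|^2+2c\|\Delta_t\|+\eta\varsigma^2.\tag{5}$$

*Step 2: division by the bound.* Fix $T\ge0$ and a number $h>h_T:=\varsigma\big(\eta\int_0^Te^{2\kappa s}ds\big)^{1/2}$. Set
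$$X_t=e^{\kappa t}\|\Delta_t\|,\qquad r_t=X_0+c\int_0^te^{\kappa s}ds+h.$$
The process $r$ is $\mathscr F_0$-measurable and $C^1$ in time, with $r_t\ge h>0$ and $\dot r_t\ge0$. By (5), the drift of $X_t^2$ is at most $2\dot r_tX_t+\eta\varsigma^2e^{2\kappa t}$. By the product rule and $2x-x^2\le1$, the drift of $X_t^2/r_t$ is at most
$$\dot r_t\Big(\frac{2X_t}{r_t}-\frac{X_t^2}{r_t^2}\Big)+\frac{\eta\varsigma^2e^{2\kappa t}}{r_t}\ \le\ ce^{\kappa t}+\frac{\eta\varsigma^2e^{2\kappa t}}{h}.$$
Integrating, and using $X_0^2/r_0\le X_0$ and $h_T^2/h\le h$, we obtain
$$X_t^2/r_t\le r_t+N_t\qquad(0\le t\le T),\tag{6}$$
where $N$, the stochastic integral in Itô's formula, is a continuous local martingale with $N_0=0$. Hence
$$X_t\le\tfrac12\big(r_t+X_t^2/r_t\big)\le r_T+\tfrac12N_t.$$
At $\tau_k=T\wedge\inf\{t:|N_t|\ge k\}$ we have $\mathbb EN_{\tau_k}=0$, so $\mathbb EX_{\tau_k}\le\mathbb Er_T$. Since $\tau_k\to T$, Fatou's lemma gives $\mathbb EX_T\le\mathbb Er_T$. Multiplying by $e^{-\kappa T}$ and letting $h\downarrow h_T$ proves (2) at time $T$.

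*Step 3: the forms (3) and (4).* Let $\alpha=e^{-\kappa t}+\mu_+\varphi_\kappa(t)$. Since $\kappa\le\mu_+$, for $0\le u\le t$ we have $e^{-\kappa u}=e^{-\kappa t}+\kappa\int_u^te^{-\kappa s}ds\le\alpha$. Thus $\varphi_{2\kappa}(t)\le\alpha\varphi_\kappa(t)$, and
$$\sqrt2\,\varsigma\sqrt{\eta\varphi_{2\kappa}(t)}\ \le\ \varsigma\sqrt{2\eta\alpha\varphi_\kappa(t)}\ =\ \inf_{\varepsilon>0}\Big(\alpha\varepsilon+\frac{\eta\varsigma^2\varphi_\kappa(t)}{2\varepsilon}\Big).\tag{7}$$
Together with (2), this gives the remaining assertions. □

**Remark 1** (Refinements and sharpness)**.**

1. *Size of the improvement.* By (7), the last term of (2) is smaller than that of (3) by a factor of at least $\sqrt2$. For $\kappa>0$ and $\varsigma>0$, the ratio tends to $2\sqrt{\mu/\kappa}\ge2$ as $t\to\infty$.

2. *Mean square.* If $\Delta_0$ is deterministic, so is $r$. Stopping and Fatou's lemma, applied directly to (6), then give $\mathbb EX_T^2\le r_T^2$. In this case (2) holds with $(\mathbb E\|\Delta_t\|^2)^{1/2}$ on the left.

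3. *Optimality of the constant.* Take $m=d$, $\nabla\hat R_S(w)=\nabla\hat R_{S'}(w)=\mu w$, $\Sigma_S=\varsigma d^{-1/2}I$, $\Sigma_{S'}=0$ and $\Delta_0=0$. Then $L_\Sigma=c=0$ and $\kappa=\mu$. The vector $\Delta_t$ has the law of $\varsigma\sqrt{\eta\varphi_{2\kappa}(t)}\,G/\sqrt d$, with $G$ standard Gaussian in $\mathbb R^d$, so the mean-square bound is an equality. By Hölder's inequality,
$$\frac{\mathbb E\|G\|}{\sqrt d}\ge\frac{(\mathbb E\|G\|^2)^{3/2}}{\sqrt d\,(\mathbb E\|G\|^4)^{1/2}}=\sqrt{\frac d{d+2}}.$$
Hence the coefficient $1$ of the last term of (2) cannot be lowered uniformly in $d$.

## 3 Consequences for stability and generalization

Run (1) on two datasets that differ in one sample, with the same $B$ and the same deterministic starting point. Let $\beta_n(t)$ be the supremum, over all such pairs, of $\mathbb E\sup_z|l_0(w_t,z)-l_0(w_t',z)|$.

**Corollary 1** (Uniform stability)**.** *Under Assumption 1, put $c_n=2\rho/n+\eta L_\Sigma\varsigma_n$ and $\kappa_-=\max(-\kappa,0)$. For all $t\ge0$,*
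$$\beta_n(t)\le\rho\Big(c_n\varphi_\kappa(t)+\varsigma_n\sqrt{\eta\varphi_{2\kappa}(t)}\Big)\le\rho\,e^{\kappa_-t}\big(c_nt+\varsigma_n\sqrt{\eta t}\big).$$
*If $\kappa>0$, then also*
$$\sup_{t\ge0}\beta_n(t)\le\rho\Big(\frac{c_n}\kappa+\varsigma_n\sqrt{\frac\eta{2\kappa}}\Big).$$

*Proof.* By (A2), $l_0(\cdot,z)$ is $\rho$-Lipschitz and $\delta\le2\rho/n$. By (A4), $\varsigma\le\varsigma_n$. Apply (2) with $\Delta_0=0$, and use $\varphi_a(t)\le te^{t\max(-a,0)}$ for all $a$ and $\varphi_a(t)\le1/a$ for $a>0$. □

The finite-horizon bound removes the factor $\sqrt{2(1+\mu_+t)}$ from the square-root term of [10, Corollary 3]. The time-uniform bound divides the square-root term of the bound for all $t$ in [10, Corollary 2] by $\sqrt{5\mu/\kappa}\ge\sqrt5$. Under the integrability hypotheses of [10, Corollary 4], the sample-exchange argument given there bounds the expected generalization gap by $\beta_n(t)$, so both improvements carry over to the gap.

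## 4 Discussion and limitations

*Comparison with the smoothed norm.* The coupling and the two coefficient estimates at the start of Step 1 are the same as in [10]. Table 1 lists what changes afterwards. Our $h$, like the $\varepsilon$ of [10], keeps a denominator positive. It does so while leaving the test function quadratic in $\Delta_t$, which is why it creates no smoothing error.

**Table 1:** Ingredients of the two proofs.

| Task | Proof in [10] | Present proof |
|---|---|---|
| Itô's formula | for $\sqrt{\lVert x\rVert^2+\varepsilon^2}$, with a matrix bound on the Hessian | for $\lVert x\rVert^2$ |
| Drift estimate | smoothing error, with cases $\mu>0$ and $\mu\le0$ | $2x-x^2\le1$ |
| Martingale term | SDE moment theorem and a quadratic-variation estimate | stopping and Fatou's lemma |
| Initial data | $w_0,w_0'\in L^2$ | $w_0-w_0'\in L^1$ |

*Comparison with mean-square arguments.* One could instead take expectations in (5). Young's inequality with a constant weight, $2c\|\Delta\|\le\theta\|\Delta\|^2+c^2/\theta$, then lowers the rate from $\kappa$ to $\kappa-\theta/2$. The rate can be kept, in the manner of [5], by Ou-Iang's inequality: for continuous $u,f\ge0$ and $a\ge0$, if $u(t)^2\le a^2+2\int_0^tfu$ for all $t$, then $u(t)\le a+\int_0^tf$ ([11]; see [3, Theorem 1.1]). Besides this lemma, that route needs control of second moments, and a conditioning on the initial data to replace $(\mathbb E\|\Delta_0\|^2)^{1/2}$ by $\mathbb E\|\Delta_0\|$. The pathwise inequality (6) makes all three unnecessary. In the language of [6, Proposition 1.1], it comes from the integrating factor with exponent $\chi_t=\dot r_t/r_t-2\kappa$.

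*Limitations.* Remark 1(3) concerns the coefficient of the last term of (2). We do not claim that the sum of the three terms is optimal for every choice of parameters. As in [10], uniformity in time requires $\kappa>0$, and the results concern the diffusion (1) rather than the SGD iterates. The order of the bounds in $n$ is unchanged.

## Conclusions

The stability theorem of [10] follows from Itô's formula for the squared distance and two uses of $(x-1)^2\ge0$, once the square is divided by the bound to be proved. The same computation weakens the assumption on the initial data and gives the diffusion term $\varsigma\sqrt{\eta\varphi_{2\kappa}(t)}$ with the best dimension-free constant.
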